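# Certifiable Counterfactual Fairness under Hidden Confounding: A Complete Graphical Criterion for Generic Monotone Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual fairness is known to survive hidden confounding when the protected attribute is exogenous or a valid instrument is available. We determine when it survives in an arbitrary known acyclic graph. We assume continuous scalar variables, smooth generic mechanisms that increase in their noise terms, and a noise density that is positive on a box. Within this class, we ask for conclusions that hold for every noise distribution the graph allows.

To each variable we attach a set of nodes, its *tangle*, computable in polynomial time. In any model that fits the data, the fitted noise of a variable depends only on the true noise in its tangle, and no smaller set has this property. This gives a necessary and sufficient criterion for identifying individual counterfactuals. It also describes all continuous predictors whose fairness can be certified, whether the protected attribute is exogenous, confounded or unobserved. Valid instruments turn out to be unnecessary: a variable that violates exclusion and a variable that violates exogeneity can jointly replace one.

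**Keywords:** Counterfactual Fairness, Hidden Confounding, Generic Identifiability, Instrumental Variables

## 1. Introduction

A predictor is counterfactually fair if its output for a person would have been the same had their protected attribute been different (Kusner et al., 2017). This is a property of a causal model, and data rarely single out one model. A fairness claim can be certified only if it holds in all models that fit.

Consider a university that ranks applicants using an entrance exam. It records four variables:

- the randomly assigned exam date $Z$;
- hours of paid work $W$;
- hours of preparation $X_1$;
- the machine-graded score $X_2$.

The protected attribute $A$, social background, is not recorded and influences $W$ and $X_1$. Unmeasured motivation confounds $W$, $X_1$ and $X_2$. The directed edges among the recorded variables are

$$Z\to X_1,\qquad Z\to X_2,\qquad W\to X_1,\qquad X_1\to X_2 .$$

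The noise term $U_2$ of the score is unaffected by $A$, so it would be a fair input if it could be recovered. But there is no valid instrument for $X_1$: the date affects the score directly, and paid work is confounded. We will see that $U_2$ is nevertheless identified for generic mechanisms, although it is not identified for linear ones.

Braun et al. (2026a) treat two configurations with monotone mechanisms. They prove that confounding among the features is harmless when $A$ is observed, parentless and unconfounded. For unobserved $A$, they use a valid instrument in a three-variable graph. The general question is which patterns of confounding leave counterfactual fairness well posed, and which predictors remain usable when it is not.

We answer this question for every acyclic graph. The setting is that of continuous scalar variables with smooth, monotone, generic mechanisms and a noise density positive on a box. Conclusions are required to hold for every such noise distribution. Our contributions are the following.

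1. We determine exactly which true noise terms can leak into each fitted noise term (Theorem 9).
2. We derive a necessary and sufficient polynomial-time criterion for identifying individual counterfactuals within the support of the data (Theorem 10).
3. We find all continuous certifiably fair predictors, for observed and unobserved protected attributes (Theorem 12).
4. We extend the first result to a finite-valued exogenous variable that enters every equation. A binary attribute such as sex can thus identify confounded mechanisms (Theorem 14).

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 states the results, Section 5 works through examples, and Section 6 concludes. All proofs are in Appendix A.

## 2. Background

We use directed edges for direct causes and bidirected edges for possible hidden confounding.

**Definition 1 (Mixed Graph)** A *mixed graph* $\mathcal G$ has nodes $V=\{1,\dots,d\}$, directed edges $j\to i$ only for $j<i$, and arbitrary bidirected edges. We write $\mathrm{pa}(i)$ for the parents of $i$, $\mathrm{pa}[i]=\mathrm{pa}(i)\cup\{i\}$, and $\mathrm{an}[i]$ for the ancestors of $i$ including $i$. A set $C\subseteq V$ is *connected* if the bidirected edges within $C$ connect it. The maximal connected subsets of $C$ are its *districts*. The graph has *block confounding* if any two nodes in the same district of $V$ share a bidirected edge.

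**Definition 2 (Monotone SCM)** A *model* on $\mathcal G$ is a pair $(f,q)$ with equations

$$X_i=f_i(X_{\mathrm{pa}(i)},U_i),\qquad i\in V .$$

Each mechanism $f_i$ is $C^\infty$, and each $f_i(x_{\mathrm{pa}(i)},\cdot)$ is an increasing diffeomorphism of $\mathbb R$. The density $q$ of $U$ is *admissible*, meaning that:

1. it is positive on a product $\Omega$ of open intervals, bounded or not, and zero elsewhere;
2. $U_C\perp\!\!\!\perp U_{C'}$ whenever $C$ and $C'$ are disjoint and no bidirected edge joins them.

The second condition is the usual Markov property of a bidirected graph (Richardson, 2003). Decreasing mechanisms are covered by changing the sign of $U_i$.

Let $g_i(x_{\mathrm{pa}[i]})$ be the inverse of $f_i$ in its noise argument. Solving the equations gives $X=F(U)$, where $F$ is a diffeomorphism of $\mathbb R^d$ with inverse $g=(g_1,\dots,g_d)$.

A second model $(\tilde f,\tilde q)$ on $\mathcal G$ is *compatible* with $(f,q)$ if it gives $X$ the same law. Its noise is then

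$$\tilde U=\tilde g(X)=\Phi(U),\qquad \Phi=\tilde g\circ F .$$

Each $\Phi_i$ depends only on $u_1,\dots,u_i$ and is strictly increasing in $u_i$. Comparing supports gives $\Phi(\Omega)=\tilde\Omega$.

**Definition 3 (Counterfactual)** Let $x\in F(\Omega)$ and $S\subseteq V$. The *counterfactual* $x^{S\leftarrow s}$ is obtained by setting $X_S=s$ and solving the other equations with noise $g(x)$. It is *supported* if it lies in $F(\Omega)$.

If $\Omega=\mathbb R^d$, every counterfactual is supported. In general, the supported counterfactuals of $F(u)$ are the points $F(u')$ for which $u'\in\Omega$ agrees with $u$ outside $S$.

**Definition 4 (Counterfactual Fairness)** A predictor $\hat Y:\mathbb R^d\to\mathbb R$ is *$S$-fair* in a model if $\hat Y(F(u))$ does not depend on $u_S$ for $u\in\Omega$.

For an observed protected attribute $A$ and $S=\{A\}$, this is the notion of Kusner et al. (2017) for supported counterfactuals. Section 4.3 explains why it also covers an unobserved attribute.

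## 3. Related Work

Wu et al. (2019) bound counterfactual fairness when it is not identified. Kilbertus et al. (2020) study its sensitivity to confounding in additive models, and Zuo et al. (2022) allow a partly known graph without confounding. The closest work is Braun et al. (2026a), whose two configurations were described above. Our Lemma 15 adapts the conditional-rank argument behind their Theorem 8, which is also the uniqueness argument for increasing triangular maps (Bogachev et al., 2005).

For unrestricted mechanisms, complete criteria are based on districts and hedges (Tian and Pearl, 2002; Shpitser and Pearl, 2008). They demand identification for all mechanisms, including those that make an instrument irrelevant, so instruments never help.

Generic identification does capture instruments, and has been studied mainly for linear models. Foygel et al. (2012) give separate sufficient and necessary conditions in the Gaussian case. Complete criteria are available under non-Gaussian noise (Tramontano et al., 2024) and for tree-shaped linear models (arXiv:2612.49087). We know of no earlier complete criterion for generic nonparametric mechanisms.

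Nonseparable monotone models have been analysed one design at a time. Examples include Chesher (2003), Chernozhukov and Hansen (2005), Imbens and Newey (2009), Torgovitsky (2015), D'Haultfœuille and Février (2015), Gunsilius (2023), Nasr-Esfahany et al. (2023) and Braun et al. (2026b,c).

Some consequences of our criterion have precedents in that literature. One instrument can serve several treatments (Caetano and Escanciano, 2021). Exclusion can be relaxed (D'Haultfœuille et al., 2024), and interactions can act as instruments in linear outcome models (Spiller et al., 2019).

Two further ideas in the proofs are borrowed. Lie brackets are used to find invariant functions as in nonlinear control (Hermann and Krener, 1977). Our counterexamples use noise whose proper subvectors have independent coordinates, in the spirit of the parity models of Shpitser and Pearl (2008). Those authors may choose the mechanisms. Here the mechanisms are given and only the noise can be chosen.

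## 4. Certifying Counterfactual Fairness under Hidden Confounding

We first determine what the data reveal about the noise. The results on counterfactuals and predictors follow from this.

### 4.1. What the Data Determine about the Noise

An instrument is useful only if it is relevant. The following assumption plays that role for a whole graph.

**Assumption 5 (Generic Mechanisms)** Consider the distinct partial derivatives of orders $1,\dots,d+1$ of each $g_j$ with respect to its arguments $x_{\mathrm{pa}[j]}$. No nonzero polynomial in these derivatives with integer coefficients vanishes on a nonempty open subset of $\mathbb R^d$.

The assumption concerns only the true mechanisms. It does not restrict the noise or the competing models. The proofs use only finitely many explicit polynomials, namely the numerators of certain path sums and determinants.

**Proposition 6** *The mechanisms satisfying Assumption 5 form a dense residual set under locally uniform convergence of $g$ and its derivatives. Random mechanisms satisfy it almost surely if the derivatives have a joint density at each point of a fixed countable dense set.*

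For $i\in C\subseteq V$, define

$$K_C(i)=\{j\in C:\mathrm{pa}[j]\subseteq\mathrm{pa}[i]\}\ \cup\bigcup_{p\in\mathrm{pa}(i):\ \mathrm{an}[p]\subseteq C}\mathrm{an}[p].$$

The two parts describe two ways in which the parents of $i$ can compute a function of $U_C$. In the first, they determine the noise $U_j$. In the second, the parent $X_p$ is itself a function of $U_C$.

**Definition 7 (Tangle)** An *$i$-tangle* is a connected set $T\ni i$ with $K_T(i)=T$.

**Proposition 8** *There is a largest $i$-tangle $T_i$. It is obtained in at most $d$ rounds by starting from $C=V$ and repeatedly replacing $C$ with the district of $i$ in $K_C(i)$. If $j\in T_i$, then $T_j\subseteq T_i$.*

We call $T_i$ *the tangle of $i$*. Our main result says that it is exactly the set of noise terms that can leak into $\tilde U_i$.

**Theorem 9** *Let $\mathcal G$ be any mixed graph, let $f$ satisfy Assumption 5, and let $i\in V$.*

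*(a) For every admissible $q$ and every model compatible with $(f,q)$, the function $\Phi_i$ depends on $\Omega$ only on $u_{T_i}$.*

*(b) There is a dense open set $O_i\subseteq\mathbb R^d$, invariant under changes of $u_i$, with the following property. For each $u^0\in O_i$ there are an admissible $q$, smooth on a bounded box containing $u^0$, and a model compatible with $(f,q)$ such that*

$$\tilde f_j=f_j\ \text{ for all } j\ne i,\qquad \frac{\partial\Phi_i}{\partial u_k}(u^0)\neq0\ \text{ for all }k\in T_i .$$

*(c) Under block confounding, the compatible model in (b) exists for every admissible $q$ whose box contains $u^0$.*

In particular, $U_i$ is identified up to an increasing transformation for every admissible noise distribution if and only if $T_i=\{i\}$. Part (a) needs no large-support or completeness condition, and the box may be arbitrarily small.

### 4.2. Counterfactuals when the Protected Attribute is Observed

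For $r\notin S$, let $\mathrm{an}_S[r]$ be the ancestors of $r$, including $r$, after the nodes in $S$ are deleted from the graph.

**Theorem 10** *Under Assumption 5, the following are equivalent for $S\subseteq V$ and $r\notin S$.*

1. *For every admissible $q$, every compatible model gives the true value of $x_r^{S\leftarrow s}$ whenever the true counterfactual is supported.*
2. *$T_i\cap S=\emptyset$ for all $i\in\mathrm{an}_S[r]$.*

*Under block confounding, the equivalence also holds for each fixed admissible $q$.*

Thus all supported counterfactuals with respect to $A$ are identified for every admissible $q$ exactly when $A$ lies in no tangle but its own. An unconfounded $A$, as in Braun et al. (2026a), meets this condition because tangles are connected. An attribute that has parents, or is confounded with its children, may meet it too.

### 4.3. Fair Predictors when the Protected Attribute is Observed or Unobserved

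If $A$ is unobserved, we follow Braun et al. (2026a) and absorb it into the noise of the variables that it affects directly. Let $S$ be the set of these variables. Intervening on $A$ changes only $U_S$, so an $S$-fair predictor is counterfactually fair.

Without knowing how $A$ enters, nothing weaker suffices. Indeed, $A$ could be the conditional rank of any $U_k$, $k\in S$, given the other noise terms.

**Definition 11 (Certifiable Fairness)** Given mechanisms $f$, a predictor is *certifiably $S$-fair* if, for every admissible $q$, it is $S$-fair in all models compatible with $(f,q)$.

**Theorem 12** *Let Assumption 5 hold and put*

$$B=\{i\in V: T_i\cap S=\emptyset\}.$$

*Every function of $U_B$ is certifiably $S$-fair, and every continuous certifiably $S$-fair predictor is a function of $U_B$. In every compatible model, $\tilde U_B$ and $U_B$ determine each other.*

**Designing a Certifiably Fair Predictor.** Compute the tangles from the graph. Fit any model on $\mathcal G$ that reproduces the observed law, for example a causal normalizing flow with dependent latent variables. Keep the latent coordinates in $B$ and train a predictor on them. At the population level, Theorem 12 says that the result is fair whichever compatible model was found. It also says that no continuous certifiably fair predictor is lost.

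**Remark 13** Without block confounding, the quantifier over $q$ matters. A particular noise distribution may identify more than the criterion predicts, for instance through a completeness condition (Chernozhukov and Hansen, 2005). Our results describe what can be guaranteed without such conditions on the hidden variables.

### 4.4. A Finite-Valued Exogenous Variable

Now add an observed variable $Z\perp\!\!\!\perp U$ that takes finitely many values, at least two, each with positive probability. Let it enter every equation, so that there are mechanisms $f^z$ for each value $z$. Compatible models have the same form and the same law of $(Z,X)$.

We read Assumption 5 jointly for the derivatives of all the $g^z$ at the points $F^z(u)$, as functions of $u$. This is again a residual condition.

**Theorem 14** *In this setting, $\Phi=\tilde g^z\circ F^z$ does not depend on $z$ on $\Omega$. Theorem 9 holds with $T_i$ replaced by the district of $i$ in $\{j:\mathrm{pa}[j]\subseteq\mathrm{pa}[i]\}$.*

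The first sentence is the invariance proved by Braun et al. (2026a), with $Z$ as the protected attribute. The second shows that the same attribute also identifies mechanisms among the confounded features.

## 5. Examples

**A valid instrument.** Take $Z\to X_1\to X_2$ and $X_1\leftrightarrow X_2$, with continuous $Z$. For the node $X_2$, the first round of Proposition 8 removes $Z$ and the second removes $X_1$. Hence $U_2$ is identified, even if $Z$ has small support. The same holds when $X_1$ is replaced by any number of children of $Z$, all confounded with each other and with $X_2$.

**Two invalid instruments.** In the exam example, the first round for $X_2$ gives $\{W,X_1,X_2\}$. The parent $X_1$ has the ancestor $Z$ outside this set, and it has the parent $W$ outside $\mathrm{pa}[X_2]$. The second round therefore gives $\{X_2\}$. With $S=\{W,X_1\}$, the continuous certifiably fair predictors are exactly the continuous functions of $(Z,U_2)$.

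A parametric case shows the role of nonlinearity. Let $X_2=\beta X_1+\gamma Z+U_2$, with integrable noise of full support. If $X_1=ZW+U_1$, then

$$\mathbb E[X_2\mid Z,W]=\beta ZW+\gamma Z+\mathbb E[\beta U_1+U_2\mid W],$$

which identifies $\beta$. If instead $X_1=Z+W+U_1$, then for every $c$ the coefficients $(\beta+c,\gamma-c)$ with noise $U_2-c(W+U_1)$ fit equally well. Some genericity assumption is therefore necessary.

**A confounded protected attribute.** Let $Z\to A$, $A\to X_1\to X_2$ and $A\to X_2$, with $A,X_1,X_2$ pairwise confounded. The tangles of $X_1$ and $X_2$ are $\{X_1\}$ and $\{X_1,X_2\}$. All supported counterfactuals with respect to $A$ are identified, although the mechanism of $X_2$ is not. Adding $Z\to X_2$ puts $A$ into the tangle of $X_2$, and only $(Z,U_1)$ remains usable.

**Confounding along a path.** Take $Z\to X_1\to X_2$ and $Z\leftrightarrow X_1\leftrightarrow X_2$. Although $Z\perp\!\!\!\perp U_2$, the tangle of $X_2$ contains all three nodes. For any generic mechanisms, some admissible noise distribution leaves $U_2$ unidentified.

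**A binary attribute as the only exogenous variable.** Let sex enter every equation of a chain $X_1\to\dots\to X_d$ whose variables are pairwise confounded. By Theorem 14, every $U_i$ except $U_2$ is identified up to an increasing transformation.

## 6. Conclusion

For generic smooth monotone mechanisms on a known mixed graph, tangles decide which noise terms and supported counterfactuals are identified for every admissible noise distribution. They also give the largest representation on which continuous predictors are certifiably fair.

The results concern population distributions, and we give no estimation rates. We do not treat discrete endogenous variables. Outside block confounding, our counterexamples have bounded noise, and we leave open whether the criterion stays necessary when the noise must have full support.

## References

V. I. Bogachev, A. V. Kolesnikov, and K. V. Medvedev. Triangular transformations of measures. *Sbornik: Mathematics*, 196(3), 2005.

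M. Braun, J. M. Peña, and A. Daoud. Counterfactual fairness under hidden confounding. 2026a.

M. Braun, J. M. Peña, and A. Daoud. Flow IV: Counterfactual inference in nonseparable outcome models using instrumental variables. *CLeaR*, 2026b.

M. Braun, A. Daoud, and J. M. Peña. Symmetries of counterfactuals: Identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948, 2026c.

C. Caetano and J. C. Escanciano. Identifying multiple marginal effects with a single instrument. *Econometric Theory*, 37(3), 2021.

V. Chernozhukov and C. Hansen. An IV model of quantile treatment effects. *Econometrica*, 73(1), 2005.

A. Chesher. Identification in nonseparable models. *Econometrica*, 71(5), 2003.

X. D'Haultfœuille and P. Février. Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 83(3), 2015.

X. D'Haultfœuille, S. Hoderlein, and Y. Sasaki. Testing and relaxing the exclusion restriction in the control function approach. *Journal of Econometrics*, 240(2), 2024.

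R. Foygel, J. Draisma, and M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics*, 40(3), 2012.

*Generic identification in tree-shaped structural causal models: A complete graphical criterion.* arXiv:2612.49087.

F. Gunsilius. A condition for the identification of multivariate models with binary instruments. *Journal of Econometrics*, 235(1), 2023. Corrigendum and addendum: arXiv:2607.01429.

R. Hermann and A. J. Krener. Nonlinear controllability and observability. *IEEE Transactions on Automatic Control*, 22(5), 1977.

G. W. Imbens and W. K. Newey. Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica*, 77(5), 2009.

N. Kilbertus, P. J. Ball, M. J. Kusner, A. Weller, and R. Silva. The sensitivity of counterfactual fairness to unmeasured confounding. *UAI*, PMLR 115, 2020.

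M. Kusner, J. Loftus, C. Russell, and R. Silva. Counterfactual fairness. *NeurIPS*, 2017.

A. Nasr-Esfahany, M. Alizadeh, and D. Shah. Counterfactual identifiability of bijective causal models. *ICML*, 2023.

T. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30(1), 2003.

I. Shpitser and J. Pearl. Complete identification methods for the causal hierarchy. *JMLR*, 9, 2008.

W. Spiller, D. Slichter, J. Bowden, and G. Davey Smith. Detecting and correcting for bias in Mendelian randomization analyses using gene-by-environment interactions. *International Journal of Epidemiology*, 48(3), 2019.

J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

A. Torgovitsky. Identification of nonseparable models using instruments with small support. *Econometrica*, 83(3), 2015.

D. Tramontano, M. Drton, and J. Etesami. Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856, 2024.

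Y. Wu, L. Zhang, and X. Wu. Counterfactual fairness: Unidentification, bound and algorithm. *IJCAI*, 2019.

A. Zuo, S. Wei, T. Liu, B. Han, K. Zhang, and M. Gong. Counterfactual fairness with partially known causal graph. *NeurIPS*, 2022.

## Appendix A. Technical Proofs

### A.1. Preliminaries

We treat $x$ and $u=g(x)$ as two coordinate systems, and $\partial_l$ means $\partial/\partial x_l$. Inverting the triangular matrix $Dg$ gives

$$\tau_{jk}:=\frac{\partial x_j}{\partial u_k}=\frac1{\partial_kg_k}\sum_{\text{directed paths }k\to\cdots\to j}\ \prod_{p\to c\text{ on the path}}\Big(-\frac{\partial_pg_c}{\partial_cg_c}\Big).\tag{1}$$

Distinct paths give distinct monomials. So $\tau_{jk}$ is a nonzero rational function of the derivatives of $g$ exactly when $k\in\mathrm{an}[j]$.

All rational functions below have integer coefficients, and their denominators are products of the positive quantities $\partial_cg_c$. Under Assumption 5, each one that is nonzero as a rational function is nonzero on a dense open set.

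**Proof of Proposition 6** The inverse mechanisms are the smooth functions that satisfy the following for every $N\in\mathbb N$:

- $\partial_jg_j>0$ on the cube of radius $N$;
- for some $t$, $g_j(p,t)>N$ and $g_j(p,-t)<-N$ for all parent values $|p|\le N$.

These conditions are open. The inverse mechanisms thus form a $G_\delta$ subset of a Fréchet space, and hence a Baire space.

Fix a nonzero polynomial and a rational point $u$. The point $F(u)$ depends continuously on $g$, so nonvanishing of the polynomial at $F(u)$ is an open condition. It is also dense. To see this, add to each $g_j$ a small polynomial vanishing at $F(u)$, multiplied by a cutoff function. This keeps $F(u)$ fixed and moves the listed derivatives freely in a neighbourhood of their values.

Intersecting over the countably many polynomials and points proves the first claim. The same argument applies jointly to finitely many $g^z$. The second claim holds because the zero set of a nonzero polynomial is Lebesgue null. ∎

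**Proof of Proposition 8** The set $K_C(i)$ contains $i$, is contained in $C$, and increases with $C$. The iteration therefore decreases to a fixed point, which is an $i$-tangle. If $T\subseteq C$ is an $i$-tangle, then $T=K_T(i)\subseteq K_C(i)$, and $T$ lies in the district of $i$ there. So the fixed point contains every $i$-tangle.

Next,

$$j\in K_C(i)\quad\Longrightarrow\quad K_C(j)\subseteq K_C(i).\tag{2}$$

If $\mathrm{pa}[j]\subseteq\mathrm{pa}[i]$, then $\mathrm{pa}(j)\subseteq\mathrm{pa}(i)$ and (2) follows from the definition. If $j\in\mathrm{an}[p]\subseteq C$ for a parent $p$ of $i$, then $K_C(j)\subseteq\mathrm{an}[j]\subseteq\mathrm{an}[p]$.

Finally, let $j\in T_i$ and $C=T_i\cup T_j$. This set is connected. The set $K_C(i)$ contains $T_i$, and by (2) it contains $K_C(j)\supseteq T_j$. So $C$ is an $i$-tangle and $T_j\subseteq T_i$. ∎

### A.2. Proof of Theorem 9(a)

Fix $q$ and a compatible model. Call $C\subseteq V$ *stable* if, on $\Omega$, each $\Phi_j$ with $j\in C$ depends only on $u_C$. The set $V$ is stable. We show that both steps of the iteration preserve stability.

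**Lemma 15** *Every district $D$ of a stable set $C$ is stable.*

**Proof** Let $j\in D$ and $L=C\cap\{1,\dots,j-1\}$. By stability and triangularity, $U_L$ and $\tilde U_L$ determine each other. Given them, $\tilde U_j$ is a strictly increasing function of $U_j$. The conditional distribution functions therefore satisfy

$$H_j(U_j\mid U_L)=\tilde H_j(\tilde U_j\mid\tilde U_L)\quad\text{almost surely}.\tag{3}$$

In both models, the noise in $D$ is independent of the noise in $C\setminus D$. So $L$ can be replaced by $L\cap D$ on both sides. Applying the conditional quantile function shows that $\tilde U_j$ is almost surely a function of $(U_j,U_{L\cap D},\tilde U_{L\cap D})$. By induction on $j$, it is almost surely a function of $U_D$. Since $\Phi_j$ is continuous and $q>0$ on the box $\Omega$, it depends only on $u_D$ throughout $\Omega$. ∎

**Lemma 16** *Let $(M_{rj})_{r,j\in J}$ be a matrix of rational functions, where $J$ is a finite set of integers. Suppose that for each $j$ there is an indeterminate $\lambda_j$ such that:*

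- *$M_{jj}$ is affine in $\lambda_j$ with nonzero coefficient;*
- *no other entry of column $j$, and no entry of an earlier column, involves $\lambda_j$.*

*Then $\det M$ is a nonzero rational function.*

**Proof** For $j=\max J$, the determinant is affine in $\lambda_j$. Its coefficient is a nonzero multiple of the principal minor on $J\setminus\{j\}$. Induct on $|J|$. ∎

**Lemma 17** *Let Assumption 5 hold and let $i\in C$. Suppose that a smooth function $h$ on $\Omega$ depends only on $u_C$ and satisfies $\partial_lh=0$ for all $l\notin\mathrm{pa}[i]$. Then $h$ depends only on $u_{K_C(i)}$.*

**Proof** Put $P=\mathrm{pa}[i]$ and split $C$ into

$$N=\{j:\mathrm{an}[j]\subseteq C\},\qquad E=\{j\in C\setminus N:\mathrm{pa}[j]\subseteq P\},\qquad J=C\setminus(N\cup E).$$

*Step 1: $h$ does not depend on $u_J$.* For each $j\in J$, choose $k\in\mathrm{an}[j]\setminus C$ and $l\in\mathrm{pa}[j]\setminus P$. Both $\partial_l$ and $\partial/\partial u_k=\sum_p\tau_{pk}\partial_p$ annihilate $h$. Hence so does the vector field obtained by bracketing the second with the first $j$ times,

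$$\zeta_j=\sum_p(\partial_l^{\,j}\tau_{pk})\,\partial_p .$$

The node label $j$ serves here as an order of differentiation, so that different nodes receive different orders.

For $r\in E$, both original fields annihilate $u_r$, so $\zeta_ju_r=0$. For $r\in N$, we have $\tau_{pk}\equiv0$ for all $p\in\mathrm{pa}[r]$, so again $\zeta_ju_r=0$. The chain rule gives

$$\sum_{r\in J}M_{rj}\frac{\partial h}{\partial u_r}=0,\qquad M_{rj}:=\zeta_ju_r=\sum_p\partial_pg_r\;\partial_l^{\,j}\tau_{pk}.\tag{4}$$

Differentiating the identity $\sum_p\partial_pg_r\,\tau_{pk}=\delta_{rk}$ exactly $j$ times in $x_l$ yields

$$M_{rj}=-\sum_p(\partial_l^{\,j}\partial_pg_r)\,\tau_{pk}+\text{terms involving only derivatives of $g$ of order at most }j .$$

Take $\lambda_j=\partial_l^{\,j}\partial_jg_j$. It is one of the derivatives in Assumption 5 because $l\in\mathrm{pa}[j]$. In column $j$ it occurs only in row $j$, with coefficient $-\tau_{jk}\ne0$. Earlier columns involve only derivatives of order at most $j$.

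By Lemma 16 and Assumption 5, $M$ is invertible on a dense open set. By (4) and continuity, $\partial h/\partial u_r=0$ on $\Omega$ for all $r\in J$.

*Step 2: the dependence on $u_N$.* The set $N$ contains the ancestors of its members, so $x_N$ and $u_N$ determine each other smoothly. By Step 1 we can write $h=H(x_N,u_E)$. For $l\in N\setminus P$, the vector $u_E$ does not involve $x_l$, so $\partial H/\partial x_l=\partial_lh=0$. Hence, for $k\in N$,

$$\frac{\partial h}{\partial u_k}=\sum_{p\in N\cap P}\frac{\partial H}{\partial x_p}\,\tau_{pk}.$$

This vanishes unless $k\in\mathrm{an}[p]$ for some $p\in N\cap P$. All such $k$ belong to $K_C(i)$, and so does every member of $E$. Since $\Omega$ is a box, the claim follows. ∎

**Proof of Theorem 9(a)** Let $C\ni i$ be stable. For $j\in C$, the function $\Phi_j=\tilde g_j(x_{\mathrm{pa}[j]})$ satisfies the hypotheses of Lemma 17 at node $j$. It therefore depends only on $u_{K_C(j)}$. By (2), $K_C(i)$ is stable. By Lemma 15, so is the district of $i$ in it. Proposition 8 now shows that $T_i$ is stable. ∎

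### A.3. Proof of Theorem 9(b) and (c)

We need a noise distribution that satisfies the independence constraints in two different coordinate systems. The next lemma supplies it.

Let $Q=[-\frac12,\frac12]^m$ with $m\ge1$, and let $E_k$ integrate out the coordinate $y_k$. Put

$$\mathcal N=\{5,5^2,\dots,5^{2m+1}\},\qquad \psi(t)=\sum_{n\in\mathcal N}\sin(2\pi nt),\qquad \psi_0(y)=\psi(y_1+\dots+y_m).$$

Note that $\psi(0)=0$ and $\psi'(0)\ne0$.

**Lemma 18** *There is $\delta>0$ with the following property. For every real $\chi\in C^\infty(Q)$ with $\|\chi-\psi_0\|_\infty<\delta$, there is a real $a\in C^\infty(Q)$ with $\|a\|_\infty<1$ and*

$$E_ka=0,\qquad E_k\big[\chi(1+a)\big]=0\qquad(k=1,\dots,m).$$

**Proof** Let $\Pi=I-\prod_k(I-E_k)$. This is a projection, and $\Pi h=0$ if and only if $E_kh=0$ for all $k$. Consider the Fourier basis $e_\nu(y)=\exp(2\pi\mathrm i\,\nu\cdot y)$, $\nu\in\mathbb Z^m$. The projection $\Pi$ keeps $e_\nu$ if some coordinate of $\nu$ is zero, and removes it otherwise. In particular $\Pi\psi_0=0$.

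*Step 1: a right inverse at $\psi_0$.* Say that an integer $c$ *blocks* $n\in\mathcal N$ if $-c=n$, or if $-c=n+n'$ for some $n'\in\pm\mathcal N$ with $n'\ne-n$. Expand $-c$ in base 5 with digits in $\{-2,\dots,2\}$. If $c$ blocks $n$, this expansion has at most two nonzero digits, and one of them is at the position of $n$.

Such expansions are unique, so each $c$ blocks at most two elements of $\mathcal N$. It blocks none if $|c|>c_0:=2\cdot5^{2m+1}$.

For each $\nu$, let $n(\nu)$ be the least element of $\mathcal N$ blocked by no coordinate of $\nu$. It exists because $|\mathcal N|=2m+1$. Write $\hat\psi$ for the Fourier coefficients of $\psi$ and $\mathbf 1=(1,\dots,1)$, and define

$$Re_\nu=\frac{e_{\nu+n(\nu)\mathbf 1}}{\hat\psi(-n(\nu))}.$$

The frequency $\nu+n(\nu)\mathbf1$ has no zero coordinate. The product $\psi_0\,Re_\nu$ equals $e_\nu$ plus terms whose frequencies have no zero coordinate. Therefore

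$$\Pi R=0,\qquad \Pi\,\psi_0R=\Pi .\tag{5}$$

*Step 2: bounds.* Classify each coordinate of $\nu$ by its value if that lies in $[-c_0,c_0]$, and as "large" otherwise. There are finitely many patterns, and $n(\nu)$ depends only on the pattern.

The projection onto $\nu_k=c$ is $e^{2\pi\mathrm icy_k}E_k\,e^{-2\pi\mathrm icy_k}$. The projection onto large $\nu_k$ is the identity minus finitely many of these. So $R$ is a finite sum of compositions of the $E_k$ and multiplications by smooth functions. It is bounded on $L^2(Q)$ and on every $C^r(Q)$, and (5) holds on these spaces.

Write $[h]_r=\max_{|\alpha|=r}\|\partial^\alpha h\|_\infty$. We have $[E_kh]_r\le[h]_r$. For smooth $\varphi$, Leibniz's rule gives

$$[\varphi h]_r\le\|\varphi\|_\infty[h]_r+C_{r,\varphi}\sum_{l<r}[h]_l .$$

Put $\theta=\chi-\psi_0$ and $\Lambda=\Pi\,\theta R$. It follows that

$$[\Lambda h]_r\le C_0\|\theta\|_\infty[h]_r+C'_{r,\theta}\sum_{l<r}[h]_l ,$$

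where $C_0$ depends only on $m$. Choose $\delta\le1/(2C_0)$. Then $\Lambda$ has norm at most $\frac12$ on $C^0(Q)$. For each $r$, it is also a contraction in the norm $\sum_{l\le r}\eta^l[h]_l$ once $\eta>0$ is small enough.

*Step 3: the solution.* The series $s=-\sum_{n\ge0}(-\Lambda)^n\Pi\theta$ converges in every $C^r(Q)$. It satisfies $\Pi s=s$ and $s+\Lambda s=-\Pi\theta$. Let $a=Rs$. By (5), $\Pi a=0$ and

$$\Pi\big[\chi(1+a)\big]=\Pi\theta+s+\Lambda s=0 .$$

Also $\|a\|_\infty\le C\|\theta\|_\infty$ with $C$ depending only on $m$, which is less than 1 after shrinking $\delta$. Since $\Pi$ and $\chi$ are real, the real part of $a$ has the same properties. ∎

**Proof of Theorem 9(b)** Write $T=T_i$ and $m=|T|-1$. If $m=0$, take $O_i=\mathbb R^d$, independent uniform noise around $u^0$, and the true model itself. Assume now that $m\ge1$.

Let $O_i$ be the set where $\tau_{pk}\ne0$ for all $p\in\mathrm{pa}(i)$ and $k\in\mathrm{an}[p]$. It is dense and open, and its definition does not involve $u_i$. Fix $u^0\in O_i$.

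*Step 1: a function of the parents that involves the whole tangle.* Consider the following functions:

- $u_j$, for $j\in T\setminus\{i\}$ with $\mathrm{pa}[j]\subseteq\mathrm{pa}[i]$;
- $x_p$, for $p\in\mathrm{pa}(i)$ with $\mathrm{an}[p]\subseteq T$.

Each is a smooth function of $x_{\mathrm{pa}(i)}$, and also a smooth function of $u_{T\setminus\{i\}}$. Since $K_T(i)=T$ and $u^0\in O_i$, for each $k\in T\setminus\{i\}$ at least one of them has nonzero $u_k$-derivative at $u^0$. Take a linear combination whose coefficients avoid finitely many hyperplanes, and subtract a constant. This gives a function $w$ with

$$w(u^0)=0,\qquad w_k:=\frac{\partial w}{\partial u_k}(u^0)\ne0\quad\text{for all }k\in T\setminus\{i\}.$$

*Step 2: the true noise.* Introduce coordinates by $u_k=u^0_k+\varepsilon y_k/w_k$ for $k\in T\setminus\{i\}$, and $u_i=u_i^0+t$. As $\varepsilon\to0$, the function $w/\varepsilon$ converges to $\sum_ky_k$ uniformly on $Q$. Fix $\varepsilon$ so small that Lemma 18 applies to $\chi=\psi(w/\varepsilon)$, and let $a$ be the resulting function.

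Choose a smooth $c$ on $[-\frac12,\frac12]$ with $|c|\le1$, $\int c=0$, and $c=1$ on $[-\frac18,\frac18]$. Give $(y,t)$ the positive density

$$1+c(t)\,a(y)\qquad\text{on }(-\tfrac12,\tfrac12)^{m+1}.\tag{6}$$

Let the remaining $U_j$ be uniform on intervals around $u_j^0$, independent of each other and of $U_T$.

Integrating (6) over any one coordinate gives 1. So every proper subvector of $U_T$ has independent coordinates. This implies admissibility, as follows. Let $C,C'$ be disjoint with no bidirected edge between them. Since $T$ is connected, either it lies inside one of them or it is not contained in $C\cup C'$. In both cases $U_C\perp\!\!\!\perp U_{C'}$.

*Step 3: the competing model.* Choose a smooth $b$ supported in $(-\frac18,\frac18)$ with $b(0)\ne0$ and $\|b'\|_\infty\|\psi\|_\infty<1$. Define $\tilde u_i=u_i^0+\tilde t$ by

$$t=\tilde t+b(\tilde t)\,\psi\big(w(x_{\mathrm{pa}(i)})/\varepsilon\big).\tag{7}$$

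For each parent value, this is an increasing diffeomorphism of $\mathbb R$. It is the identity outside $(-\frac18,\frac18)$, and so it preserves that interval. Substituting (7) into $f_i$ gives a smooth monotone mechanism $\tilde f_i$ with the same parents. Keep all other mechanisms and noise terms. The law of $X$ is unchanged.

By change of variables, $(y,\tilde t)$ has the positive density

$$\big(1+c(t)a(y)\big)\big(1+b'(\tilde t)\chi(y)\big)=1+c(\tilde t)a(y)+b'(\tilde t)\,\chi(y)\big(1+a(y)\big).$$

The equality holds because $c(t)=c(\tilde t)=1$ on the middle interval, while $t=\tilde t$ and $b'(\tilde t)=0$ outside it.

Integrating over $\tilde t$ gives 1. By Lemma 18, integrating over any $y_k$ also gives 1. The argument of Step 2 shows that $\tilde q$ is admissible, so the new model is compatible.

Finally, (7) gives $\tilde t=0$ at $u^0$, and

$$\frac{\partial\Phi_i}{\partial u_i}(u^0)=1,\qquad \frac{\partial\Phi_i}{\partial u_k}(u^0)=-\frac{b(0)\psi'(0)\,w_k}{\varepsilon}\ne0\quad(k\in T\setminus\{i\}).\qquad∎$$

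**Proof of Theorem 9(c)** Under block confounding, the independence condition in Definition 2 says exactly that the districts of $V$ have mutually independent noise. If $T_i=\{i\}$, take the true model. Otherwise, given any admissible $q$, use (7) with $\varepsilon=1$, and shrink the support of $b$ so that the transformation preserves $\Omega$.

The new $\tilde U_i$ is a function of $U_{T_i}$, and $T_i$ lies in one district. Mutual independence is therefore preserved, and the new density is positive on $\Omega$. The derivatives at $u^0$ are as above. ∎

### A.4. Proofs of Theorems 10, 12 and 14

**Proof of Theorem 10** Assume statement 2, and let $x'=x^{S\leftarrow s}$ be supported. The points $g(x)$ and $g(x')$ lie in $\Omega$ and agree outside $S$. By Theorem 9(a), $\tilde g_i(x')=\tilde g_i(x)$ for all $i\in\mathrm{an}_S[r]$. So $x'$ solves the competing model's counterfactual equations at these nodes. Their parents lie in $\mathrm{an}_S[r]\cup S$, so these equations determine the $r$-th coordinate. This proves statement 1.

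Conversely, let $i\in\mathrm{an}_S[r]$ and $k\in T_i\cap S$. Then $k<i$. Let $\tau^S_{ri}$ be the sum (1) over the paths from $i$ to $r$ that avoid $S$. It is a nonzero rational function. Choose $u^0\in O_i$ at which it does not vanish, and take the two models of Theorem 9(b).

Apply the intervention $s(\theta)=F(u^0+\theta e_k)_S$ to the individual $F(u^0)$, where $e_k$ now denotes a unit vector. The true counterfactual is $F(u^0+\theta e_k)$, which is supported for small $\theta$.

The competing model differs only in equation $i$. Its counterfactual therefore solves the true intervened equations with noise $u^0+\beta(\theta)e_i$, where

$$\Phi_i\big(u^0+\theta e_k+\beta(\theta)e_i\big)=\Phi_i(u^0).$$

By Theorem 9(b), $\beta'(0)\ne0$. The difference between the two values of $X_r$ has derivative $\beta'(0)\tau^S_{ri}\ne0$ at $\theta=0$. So statement 1 fails, and by continuity it fails on an open set of pairs $(x,s)$.

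Under block confounding with a fixed $q$, choose $u^0$ in $\Omega$ and use Theorem 9(c). ∎

**Proof of Theorem 12** By Proposition 8, $i\in B$ implies $T_i\subseteq B$. Hence $B$ is stable by Theorem 9(a). The map $u_B\mapsto\Phi_B(u)$ is triangular and strictly increasing in each diagonal argument, so $U_B$ and $\tilde U_B$ determine each other. Since $B\cap S=\emptyset$, every function of $U_B$ is $S$-fair in every compatible model.

Conversely, let $\hat Y$ be continuous and certifiably $S$-fair, and put $h=\hat Y\circ F$. Taking independent Gaussian noise shows that $h$ does not depend on $u_S$ anywhere in $\mathbb R^d$.

Let $i\notin B\cup S$ and choose $k\in T_i\cap S$. For $u^0\in O_i$, take the competing model of Theorem 9(b). Fairness in that model makes $h$ constant along the curve through $u^0$ on which only $\tilde u_k$ varies. Along this curve only $u_k$ and $u_i$ change, and $du_i/du_k\ne0$ at $u^0$. Since $h$ does not depend on $u_k$, it is locally constant in $u_i$ at $u^0$.

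The set $O_i$ is a dense union of whole lines in the direction $u_i$. So $h$ is constant on each of these lines, and by continuity it does not depend on $u_i$ at all. Hence $h$ depends only on $u_B$. ∎

**Proof of Theorem 14** Each map $\tilde g^z\circ F^z$ is increasing triangular and carries $q$ to $\tilde q$. Equation (3) with $C=V$ determines such a map recursively almost everywhere. By continuity, these maps agree on $\Omega$.

Label two values of $Z$ as $0$ and $1$. Put $P=\mathrm{pa}[i]$ and $J=\{j:\mathrm{pa}[j]\not\subseteq P\}$. On the noise space, let $\eta_l^z$ be the vector field $\partial_l$ of the coordinate system $x=F^z(u)$. For $l\notin P$, both $\eta_l^0$ and $\eta_l^1$ annihilate $\Phi_i$ and every $u_r$ with $r\notin J$.

For $j\in J$, choose $l\in\mathrm{pa}[j]\setminus P$, and let $\zeta_j$ be obtained by bracketing $\eta_l^1$ with $\eta_l^0$ exactly $j$ times. As in (4), we have $\sum_{r\in J}M_{rj}\,\partial\Phi_i/\partial u_r=0$, where

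$$M_{rj}=\zeta_ju_r=\sum_{n=0}^j(-1)^n\binom jn(\eta_l^0)^{j-n}\,\eta_l^1\,(\eta_l^0)^n\,u_r .$$

This entry involves derivatives of order at most $j+1$. Those of $g^1$ of order $j+1$ arise only from the term $n=0$, which is $(\eta_l^0)^j\big[(\partial_lg_r^1)\circ F^1\big]$.

In the coordinates $x=F^1(u)$, the field $\eta_l^0$ has components $(Dg^1)^{-1}Dg^0e_l$. By triangularity, the $l$-th component is $\partial_lg_l^0/\partial_lg_l^1$. So $\lambda_j=\partial_l^{\,j+1}g_j^1$ occurs in column $j$ only in row $j$, with the nonzero coefficient $(\partial_lg_l^0/\partial_lg_l^1)^j$. It does not occur in earlier columns.

By Lemma 16, genericity and continuity, $\Phi_i$ depends only on the $u_j$ with $\mathrm{pa}[j]\subseteq\mathrm{pa}[i]$. This holds at every node, so the set $\{j:\mathrm{pa}[j]\subseteq\mathrm{pa}[i]\}$ is stable. By Lemma 15, so is the district $T$ of $i$ in it. This proves (a).

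For (b) and (c), take $O_i=\mathbb R^d$ and

$$w=\sum_{j\in T\setminus\{i\}}(u_j-u_j^0).$$

This is a function of $(x_{\mathrm{pa}(i)},z)$ with all the properties required in Step 1 of the proof of Theorem 9(b). The rest of that proof, and the proof of (c), apply unchanged. The new noise is a function of $U$ alone, so it remains independent of $Z$. ∎
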